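# ON THE PROFIT THAT PRICE ADJUSTMENT SCHEMES CONCEDE TO A SPECULATOR

Claude

*Autonomous unpublished manuscript*

*A marketeer learns the clearing prices of several commodities from net orders observed with Gaussian noise of covariance $\Sigma$. A speculator, who knows the market and the pricing scheme, pays a cost $\kappa|v|^2$, $\kappa>0$, on an order $v$. Excess demand is smooth, points inward at the edge of the price range, satisfies a relaxed weak axiom, and has Jacobian $-A$ at the equilibrium. We construct one scheme, depending only on the price range, which holds the speculator's expected profit over $T$ periods to $(\pi+o(1))\log T$, where*
$$\pi=\tfrac14\operatorname{tr}\big[(S+\kappa AA')^{-1}\Sigma\big],\qquad S=\tfrac12(A+A').$$
*Every scheme concedes at least this much in almost every small translate of the market. Our scheme is also statistically efficient when the speculator is absent. For one commodity with linear excess demand, Aoki's Bayesian policy with a suitably truncated normal prior has both properties, while no stochastic approximation with gain $c/t$ does. Under our scheme and a strict weak axiom, profitable speculation is necessarily stabilizing, to leading order and in almost every small translate, if and only if $A$ is symmetric.*

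## 1. INTRODUCTION

Suppose that a marketeer quotes money prices for $d$ commodities and fills from stock whatever net order arrives. In period $t$ he posts a price $p_t$ in a compact convex set $K\subset\mathbb R^d$ and then observes

$$x_t=z(p_t)+v_t+\xi_t. \tag{1.1}$$

The excess demand $z$ of the public is unknown to him. It vanishes at an interior point $p^*$ of $K$. The noise $\xi_t$ is $N(0,\Sigma)$, with $\Sigma$ positive definite, and is independent of everything that precedes it. A *scheme* is a rule, possibly randomized, which computes $p_t$ from $x_1,\dots,x_{t-1}$.

The term $v_t$ is the order of a speculator. She may know $z$, the scheme and the entire past. She sees $p_t$ but not $\xi_t$. A *strategy* is any sequence of orders chosen on this information with $E|v_t|^2<\infty$. Write $e=p^*-p$, $e_t=p^*-p_t$ and $m_t=z(p_t)+v_t$. Her expected profit is

$$\Pi_T=E\sum_{t\le T}\big(e_t\cdot v_t-\kappa|v_t|^2\big). \tag{1.2}$$

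Final holdings are valued at $p^*$, so for a round trip (1.2) is the cash profit. The trading cost $\kappa>0$ may be arbitrarily small. Without it, any pricing error would yield an unbounded profit.

Aoki [1] studied (1.1) with one commodity, linear $z$ and no speculator. He concluded that stochastic approximation and Bayesian pricing lead to the same adjustment in the long run. But a trader who foresees how her orders move later prices has a reason to distort them. We ask how much a marketeer who is still learning must concede to such a trader, and whether guarding against her slows the learning.

Under the assumptions of Section 4.1, he must concede exactly $\pi\log T$ to leading order, for almost every small translate of the market. He can hold her to this amount without knowing $z$, $\Sigma$, $\kappa$ or $T$, and with no asymptotic loss of efficiency in her absence.

Without strategic traders, efficient adjustment with unknown slope goes back to Lai and Robbins [4] and Wei [5]. Liu [6] has recently treated least squares regulation without probing. Tourky and Yannelis [7] learn equilibria from noisy reports in very general economies.

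Kyle [8] values inside information when the market maker knows the model and other orders ignore the price. Huberman and Stanzl [9] study which price impact functions exclude profitable round trips. The closest economic work is that of Birge, Feng, Keskin and Schultz [11]. In a spread betting market with two hypotheses, they show that an informed bettor can typically exploit Bayesian policies, and they design policies with logarithmic regret. The claim that profitable speculation stabilizes prices is Friedman's [12]. Baumol [13] and Hart [14] dispute it in models with given trading rules.

Our tools come from online learning. For strongly monotone $z$, bounds of order $\log T$ are to be expected from [15], and the sharp constant for adversarial gradients with known scalar curvature is in [16]. The methods of [17], [18] adapt to unknown curvature by weighting differently tuned learners. Choosing a forecast as a zero of weighted test functions is the defensive forecasting of [19]; see also [20]. To our knowledge the following are new:

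- the constant $\pi$ and its matching lower bound;
- its attainment together with efficiency in unknown nonlinear markets;
- the optimality of the Bayesian policy;
- the symmetry criterion for Friedman's claim.

Section 2 treats stochastic approximation and Section 3 the Bayesian policy, both in Aoki's one-commodity market. Section 4 contains the general results. Three lemmas are proved in the appendices. A prime denotes transposition, and $|e|_W^2=e'We$.

## 2. STOCHASTIC APPROXIMATION AGAINST A SPECULATOR

In this section and the next, $d=1$, $z(p)=\alpha(p^*-p)$ with $\alpha>0$, and $\Sigma=\sigma^2$. Put

$$G=\frac1{1+2\kappa\alpha},\qquad D=G\alpha,\qquad L=\alpha+D,\qquad \pi=\frac{G\sigma^2}{2L}=\frac{\sigma^2}{4\alpha(1+\kappa\alpha)}.$$

Then $\alpha<L<2\alpha$. With $m=\alpha e+v$, expanding the square gives

$$ev-\kappa v^2=Gem-\tfrac12GLe^2-\kappa(m-Le)^2. \tag{2.1}$$

Consider the adjustment equation of [1], with prices unrestricted:

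$$p_{t+1}=p_t+\frac ct\,x_t,\qquad c>0. \tag{2.2}$$

If $v_t=\nu e_t$ with $\nu\ge0$, and $\lambda=c(\alpha+\nu)$, then $Ee_{t+1}^2=(1-\lambda/t)^2Ee_t^2+c^2\sigma^2/t^2$. The behavior of this recursion is classical [2], [3].

**Fact 1 (Chung; Hodges–Lehmann).** If $2\lambda>1$, then $tEe_t^2\to c^2\sigma^2/(2\lambda-1)$. If $2\lambda\le1$, then $tEe_t^2\to\infty$. If $2\lambda<1$, then $t^{2\lambda}Ee_t^2$ has a positive limit.

**Proposition 1.** *Let prices follow (2.2).*

*(i) If $2\alpha c<1$, some strategy earns a positive power of $T$.*

*(ii) Without speculation, $\lim E\sum_{t\le T}z(p_t)^2/\log T\ge\sigma^2$, with equality only for $c=1/\alpha$.*

*(iii) If $2\alpha c\ge1$ and $c\ne1/L$, the strategy $v_t=De_t$ gives $\lim\Pi_T/\log T>\pi$.*

*(iv) For $c=1/\alpha$, there are strategies for which $\lim\Pi_T/(\pi\log T)$ tends to $2$ as $\kappa\to0$.*

*Proof.* The strategy $v_t=\nu e_t$ earns $(\nu-\kappa\nu^2)\sum Ee_t^2$. For (i), take $\nu>0$ small.

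For $2cs>1$ we have $c^2/(2cs-1)\ge s^{-2}$, with equality only at $c=1/s$. Taking $s=\alpha$ gives (ii). Taking $s=L$ gives (iii), since $D-\kappa D^2=GL/2$ by (2.1).

For (iv), take $\nu=\kappa^{-1/2}$. The coefficient of $\log T$ is $\sigma^2\nu(1-\sqrt\kappa)/[\alpha(\alpha+2\nu)]$. This tends to $\sigma^2/(2\alpha)$, while $\pi\to\sigma^2/(4\alpha)$. ∎

Thus no gain $c$ achieves both constants $\sigma^2$ and $\pi$, even when $\alpha$ is known. A threshold like the one in (i) governs manipulation in order books with time-varying depth [10].

## 3. THE ONE-PERIOD BAYESIAN POLICY AGAINST A SPECULATOR

Let the marketeer know $\sigma^2$ and believe that $x_t=b-ap_t+\xi_t$. He makes no allowance for speculation. His prior on $(a,b)$ is a nondegenerate normal law conditioned on the triangle

$$\Theta=\{(a,b):0<a<\bar a,\ b/a\in K\}.$$

As in Section 3.1 of [1], he clears the expected excess demand:

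$$p_t=\frac{E(b\mid x_1,\dots,x_{t-1})}{E(a\mid x_1,\dots,x_{t-1})}\in K. \tag{3.1}$$

Only the truncation of the prior differs from [1]. Because the predicted order is always zero, no trader can cheaply make any demand curve fit the data much better than pure noise does. The next lemma, proved in Appendix 1, quantifies this.

**Lemma 1.** *Let $0<a<\bar a$ and $\delta>0$. Under (3.1) there is a constant $C$ such that, for all strategies and all $T$,*
$$E\sum_{t\le T}\Big[ae_tm_t-\tfrac12a^2e_t^2-\delta(e_t^2+m_t^2)\Big]\le\tfrac12\sigma^2\log T+C.$$

**Theorem 1.** *Suppose $2\alpha\le\bar a$. Under (3.1), for every $\kappa>0$,*
$$\sup_{\text{strategies}}\Pi_T\le(\pi+o(1))\log T.$$
*Without speculation, $E\sum_{t\le T}z(p_t)^2\le(\sigma^2+o(1))\log T$.*

*Proof.* Take $a=(1-\varepsilon)L$ with $0<\varepsilon<1$. By (2.1),
$$ev-\kappa v^2=\frac Ga\Big(aem-\tfrac12a^2e^2\Big)-\Big[\tfrac12\varepsilon GLe^2+\kappa(m-Le)^2\Big].$$
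The last bracket is a positive definite form in $(e,m)$, so it is at least $(G/a)\delta(e^2+m^2)$ for small $\delta$. Lemma 1 gives $\Pi_T\le\pi(1-\varepsilon)^{-1}\log T+O(1)$. Let $\varepsilon\to0$.

For the second assertion, take $a=\alpha$ and $m_t=\alpha e_t$ in Lemma 1, and let $\delta\to0$. ∎

Theorem 2 will show that both constants are best possible. A speculator therefore separates the Bayesian policy from stochastic approximation, which [1] found to be alike.

## 4. SEVERAL COMMODITIES AND NONLINEAR EXCESS DEMAND

### 4.1. Assumptions

Call a vector field $g$ on $K$ *inward* if $n\cdot g(p)\le0$ for every boundary point $p$ and outward normal $n$ at $p$. Call a continuous function $\phi$ a *loss with matrix $W$* if:

- $W$ is symmetric positive definite;
- $\phi>0$ on $K\setminus\{p^*\}$;
- $\phi(p)=|e|_W^2+o(|e|^2)$ as $p\to p^*$.

On $K$, a loss lies between two positive multiples of $|e|^2$. We use two assumptions.

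**(A)** The map $z$ is continuously differentiable on $\mathbb R^d$. Its only zero in $K$ is $p^*$, where its Jacobian $-A$ is nonsingular. Moreover $n\cdot z(p)<0$ for every boundary point $p$ and nonzero outward normal $n$ at $p$.

**(B)** The function $\psi(p)=e\cdot z(p)+\kappa|z(p)|^2$ is a loss. Its matrix is then $H=S+\kappa A'A$.

We say that the *strict weak axiom* holds if $e\cdot z(p)$ is itself a loss. In that case (B) holds for every $\kappa>0$. Under (A) alone, (B) holds for all large $\kappa$. It is a strict form of the weak Minty condition of [21].

Condition (B) is necessary apart from borderline cases. Suppose $\psi(\bar p)<0$ at an interior point $\bar p$. The order $v_t=\bar p-p_t-z(p_t)$ makes the market look like one with excess demand $\bar p-p$. Any scheme which finds the equilibrium of that market, in the sense that $E\sum_{t\le T}|p_t-\bar p|^2=o(T)$, then concedes $(|\psi(\bar p)|+o(1))T$.

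The *shift* of the market by $\theta$ replaces $z(p)$, $\phi(p)$ and $p^*$ by $z(p-\theta)$, $\phi(p-\theta)$ and $p^*+\theta$. By compactness, small shifts preserve (A), (B) and the property of being a loss. They leave $A$ unchanged.

"Almost every shift" means Lebesgue almost every $\theta$ in a sufficiently small ball about $0$. A lower bound must allow exceptions, since the constant scheme $p_t\equiv p^*$ concedes nothing in one market.

### 4.2. An aggregated pricing scheme

The policy (3.1) clears a likelihood-weighted average of conjectured demand schedules. We keep this form, but enlarge the set of schedules and temper the weights.

Orders are first clipped:
$$k_t=(\log(t+2))^{2/3},\qquad y_t=x_t\min(1,k_t/|x_t|),\qquad \gamma_t=1/(2k_t).$$

A closed ball is *rational* if its center and radius are. For each rational ball in $K$, fix a countable uniformly dense subset of the continuous inward fields that vanish on that ball. Let $\mathcal D$ be the union of these subsets.

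Enumerate as $j=1,2,\dots$ all choices of:

- a rational ball $U$, with center $q$ and radius $r$, whose threefold enlargement lies in the interior of $K$;
- rational $d\times d$ matrices $\hat\Gamma$ and $\hat W$, with $\hat W$ symmetric positive definite;
- an integer $n_0\ge1$ and a field $h\in\mathcal D$.

For each choice let
$$\chi(p)=\min\{1,(3-|p-q|/r)^+\},\qquad \chi_t=\chi(p_t),\qquad n_t=n_0+\sum_{s\le t}\chi_s .$$
Starting from $u_1=q$, run the local stochastic approximation

$$u_{t+1}=\operatorname{proj}_U\Big(u_t+\frac{\chi_t}{n_t}\Big[\tfrac12\hat W^{-1}\hat\Gamma'y_t-(u_t-p_t)\Big]\Big), \tag{4.1}$$

where the projection is in the norm $|\cdot|_{\hat W}$. The $j$th schedule is

$$f_t^j(p)=\rho^{-1}\big[h(p)+\chi(p)\hat\Gamma(u_t-p)\big],\qquad \rho=1+\max|h|+4r\|\hat\Gamma\|.$$

It is continuous, inward, and bounded by $1$. Put

$$s_t^j=f_t^j(p_t)\cdot y_t,\qquad R_t^j=\sum_{i\le t}\big[s_i^j-\gamma_i(s_i^j)^2\big],\qquad w_t^j=2^{-j}\exp(\gamma_tR_{t-1}^j).$$

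The *aggregated scheme* posts the lexicographically least solution $p_t\in K$ of

$$\sum_jw_t^jf_t^j(p_t)=0. \tag{4.2}$$

A solution exists. The series converges uniformly to a continuous inward field $f$. By Brouwer's theorem, the map $p\mapsto\operatorname{proj}_K(p+f(p))$ has a fixed point. There $f(p)$ is zero or an outward normal, and inwardness forces $f(p)=0$.

The scheme depends on $K$ alone. We need one property of it, proved in Appendix 2, and one bound on all schemes, proved in Appendix 3.

**Lemma 2.** *Let $g$ be continuous and inward, with $g(p)=\Gamma e+o(|e|)$ as $p\to p^*$. Let $\phi$ be a loss with matrix $W$, and let $\delta>0$. Under the aggregated scheme, uniformly over strategies,*
$$E\sum_{t\le T}\big[g(p_t)\cdot m_t-\phi(p_t)-\delta|m_t|^2\big]\le\Big(\tfrac14\operatorname{tr}(\Gamma W^{-1}\Gamma'\Sigma)+o(1)\Big)\log T.$$

**Lemma 3.** *Let $f$ be continuously differentiable, with $f(p^*)=0$ and nonsingular Jacobian $-L$ at $p^*$. Let $\phi$ be a loss with matrix $W$, and suppose $x_t=f(p_t-\theta)+\xi_t$. For every scheme and almost every small $\theta$,*
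$$\liminf_{T\to\infty}\frac1{\log T}\,E\sum_{t\le T}\phi(p_t-\theta)\ge\operatorname{tr}\big(WL^{-1}\Sigma L'^{-1}\big).$$

### 4.3. The least profit that must be conceded

Under (A) and (B), define
$$\pi=\tfrac14\operatorname{tr}\big[(S+\kappa AA')^{-1}\Sigma\big],\qquad D=(I+2\kappa A')^{-1}A'.$$
The inverses exist, as the proof below shows. Under (A), let $V=A^{-1}\Sigma A'^{-1}$.

**Theorem 2.** *Assume (A).*

*(i) If (B) holds, there is $c_1>0$ such that under the aggregated scheme, uniformly over strategies,*
$$\Pi_T+c_1E\sum_{t\le T}|v_t-De_t|^2\le(\pi+o(1))\log T.$$

*(ii) If (B) holds, then against every scheme and for almost every shift, the strategy $v_t=De_t$ gives $\liminf\Pi_T/\log T\ge\pi$.*

*(iii) Suppose there is no speculation, and let $\phi$ be a loss with matrix $W$. The aggregated scheme gives*
$$E\sum_{t\le T}\phi(p_t)\le(\operatorname{tr}(WV)+o(1))\log T.$$
*For every scheme and almost every shift, the left side is at least $(\operatorname{tr}(WV)-o(1))\log T$.*

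Part (i) also identifies the best speculation. A strategy which earns $(\pi-o(1))\log T$ differs from $De_t$ by $o(\log T)$ in expected sum of squares.

Under the strict weak axiom, as $\kappa\to0$, we have $\pi\to\frac14\operatorname{tr}(S^{-1}\Sigma)$ and $D\to A'$. The speculator then doubles the symmetric part of the market's response to prices and cancels the skew part.

*Proof.* For (i) and (ii), let $J=I+2\kappa A$. Then
$$J'J=I+4\kappa H,\qquad JJ'=I+4\kappa(S+\kappa AA').$$
So $J$ is invertible, and $JHJ^{-1}=S+\kappa AA'$. Put
$$G=J'^{-1},\qquad L=A+D=2GH,\qquad M=H(I+4\kappa H)^{-1}.$$
The matrix $M$ is positive definite. Using $G'G=(I+4\kappa H)^{-1}$, we obtain

$$J-2\kappa L=G,\qquad H-\kappa L'L=M,\qquad G'L=2M,\qquad GM^{-1}G'=JH^{-1}J^{-1}. \tag{4.3}$$

Hence

$$\pi=\tfrac14\operatorname{tr}(GM^{-1}G'\Sigma)=\operatorname{tr}(ML^{-1}\Sigma L'^{-1}). \tag{4.4}$$

For any vector $\ell$, and with $m=z+v$, we have the identity

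$$e\cdot v-\kappa|v|^2=(e+2\kappa z-2\kappa\ell)\cdot m-(\psi-\kappa|\ell|^2)-\kappa|m-\ell|^2. \tag{4.5}$$

(i) Let $\omega$ be a continuous function with values in $[0,1]$, equal to $1$ near $p^*$ and supported in a small interior ball. Put
$$\ell=\omega Le,\qquad g=e+2\kappa z-2\kappa\ell,\qquad \phi=\psi-\kappa|\ell|^2.$$
The field $g$ is inward, and $g=Ge+o(|e|)$ by (4.3). If the ball is small enough, (4.3) also shows that $\phi$ is a loss with matrix $M$.

Let $\zeta=\ell-z-De$. This is $o(|e|)$ near $p^*$ and $O(|e|)$ on $K$. We have
$$|v-De|^2\le2|m-\ell|^2+2|\zeta|^2,\qquad |m|^2\le2|m-\ell|^2+2|\ell|^2.$$
Fix $0<c_1\le\kappa/4$ with $2c_1|\zeta|^2\le\phi/2$ on $K$. For $0<\delta\le\kappa/4$, (4.5) gives
$$e\cdot v-\kappa|v|^2+c_1|v-De|^2\le g\cdot m-\big(\phi-2c_1|\zeta|^2-2\delta|\ell|^2\big)-\delta|m|^2.$$
For small $\delta$, the function in parentheses is a loss with matrix $M-2\delta L'L$. Apply Lemma 2, let $\delta\to0$, and use (4.4).

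(ii) Apply (4.5) to the linear field $z=Ae$, with $\ell=m=Le$. By (4.3),
$$e\cdot De-\kappa|De|^2=|e|_M^2.$$
So in any market the strategy $v_t=De_t$ earns $E\sum|e_t|_M^2$. The mean order is $z+De$, whose Jacobian at the equilibrium is $-L$. Lemma 3 and (4.4) finish the proof.

(iii) The lower bound is Lemma 3 with $f=z$. For the upper bound, put $\Gamma=2A'^{-1}W$, so that $\Gamma e\cdot z=2|e|_W^2+o(|e|^2)$.

Choose $\omega$ as above, with $\Gamma e\cdot z\ge\frac32\phi$ on its support. By (A), $|z|$ is at least a positive multiple of $|e|$ on $K$. So we may choose $\lambda>0$ with $\lambda|z|^2\ge\frac32\phi$ on $K$. The field
$$g=\omega\Gamma e+(1-\omega)\lambda z$$
is inward and satisfies $g\cdot z\ge\frac32\phi$.

For small $\delta$, the function $g\cdot z-\phi-\delta|z|^2$ is therefore a loss with matrix $W-\delta A'A$. Apply Lemma 2 to $g$ and this loss, with $m_t=z(p_t)$. The left side becomes $E\sum\phi(p_t)$. As $\delta\to0$, the constant tends to $\frac14\operatorname{tr}(\Gamma W^{-1}\Gamma'\Sigma)=\operatorname{tr}(WV)$. ∎

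### 4.4. When profitable speculation stabilizes prices

We measure price instability by
$$\Delta_T=E\sum_{t\le T}e_t\cdot z(p_t).$$
This is the marketeer's loss to the public, valued at equilibrium prices. In a linear market it equals $E\sum|e_t|_S^2$.

Assume the strict weak axiom, and let $\Delta_T^0$ be the value of $\Delta_T$ under the aggregated scheme without speculation. By Theorem 2(iii), $\Delta_T^0\sim\operatorname{tr}(SV)\log T$ for almost every shift.

Call a strategy *uninformed* if it is a rule, the same for all shifts, that uses only prices, past orders and private randomization.

**Theorem 3.** *Assume (A) and the strict weak axiom, and let $\kappa>0$.*

*(i) Under the aggregated scheme, uniformly over strategies,*
$$\Delta_T+2\Pi_T\le(\operatorname{tr}(S^{-1}\Sigma)+o(1))\log T.$$

*(ii) Let $A$ be symmetric. Under the aggregated scheme, for almost every shift and uniformly over strategies,*
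$$\Delta_T\le\Delta_T^0-2\Pi_T+o(\log T).$$
*Moreover, each uninformed strategy has $\limsup\Pi_T/\log T\le0$ for almost every shift.*

*(iii) Let $A$ not be symmetric. There is a matrix $D_1$ such that, against every scheme and for almost every shift, the strategy $v_t=D_1e_t$ gives*
$$\liminf\Pi_T/\log T>0,\qquad \liminf\Delta_T/\log T>\operatorname{tr}(SV).$$

*Proof.* (i) Since $|m|^2\le2|v|^2+2|z|^2$, for $0<\delta\le\kappa$ we have
$$e\cdot z+2(e\cdot v-\kappa|v|^2)\le2e\cdot m-(e\cdot z-2\delta|z|^2)-\delta|m|^2.$$
Apply Lemma 2 with $g=2e$, and let $\delta\to0$.

(ii) Here $\operatorname{tr}(SV)=\operatorname{tr}(S^{-1}\Sigma)$, so the first assertion follows from (i).

The marketeer and an uninformed speculator together form a randomized scheme which observes $x_t-v_t=z(p_t)+\xi_t$. Lemma 3 gives $\Delta_T\ge(\operatorname{tr}(SV)-o(1))\log T$ for almost every shift. Combine this with (i).

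(iii) The matrix $AS^{-1}=I+(A-S)S^{-1}$ is similar to the identity plus a nonzero skew matrix. Hence its inverse $SA^{-1}$ has a nonreal eigenvalue.

It follows that $P=VSA^{-1}$ is not symmetric, for otherwise $SA^{-1}=V^{-1}P$ would have only real eigenvalues. Put $D_0=I+\lambda(P-P')$. For large $\lambda$,
$$\operatorname{tr}(D_0P)=\operatorname{tr}P-\tfrac\lambda2\operatorname{tr}\big[(P-P')'(P-P')\big]<0.$$

Take $D_1=\varepsilon D_0$ and $L=A+D_1$. For small $\varepsilon>0$, the profit per period $\varepsilon|e|^2-\kappa\varepsilon^2|D_0e|^2$ is a positive definite form, $L$ is nonsingular, and
$$\operatorname{tr}(SL^{-1}\Sigma L'^{-1})=\operatorname{tr}(SV)-2\varepsilon\operatorname{tr}(D_0P)+O(\varepsilon^2)>\operatorname{tr}(SV).$$
Apply Lemma 3 with $f=z+D_1e$, once to the profit and once to the loss $e\cdot z$. ∎

*Remark.* Part (i) covers finitely many informed speculators with costs $\kappa_i>0$. Put $1/\kappa=\sum1/\kappa_i$, so that $\sum\kappa_i|v^i|^2\ge\kappa|\sum v^i|^2$. Each speculator can abstain, so $\Pi_T\ge0$ for their total order in every Nash equilibrium of the $T$-period game. Hence $\Delta_T\le(\operatorname{tr}(S^{-1}\Sigma)+o(1))\log T$ in all such equilibria.

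## 5. CONCLUSIONS AND DISCUSSIONS

Under (A) and (B), for almost every shift, the least profit that a learning marketeer can concede to an informed speculator is $\pi\log T$ to leading order. The constant has a static meaning. Let the linearized market clear against a single shock, $Ae+v=\xi$, and let the speculator choose $v$ after seeing $\xi$. Her maximal expected profit is then $\pi$. Each unit of $\log T$ is worth one such shock.

One scheme attains this bound and remains efficient when nobody speculates. In Aoki's market, the Bayesian policy with a truncated prior already does both, and stochastic approximation does not. With several commodities and the strict weak axiom, symmetry of the Jacobian decides whether Friedman's claim holds under our scheme.

The results concern expectations, and the $o(1)$ terms are neither quantified nor uniform over markets. The aggregated scheme uses countably many schedules and a fixed point, and we make no claim about its computational cost. The marketeer commits to his scheme, charges no spread, and has unlimited stock. A terminal stock target, as in Section 4 of [1], is not treated.

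## APPENDIX 1. THE BAYESIAN POLICY

In the appendices, $E_t$ denotes expectation given everything that precedes $\xi_t$, including $p_t$ and $v_t$. The letter $C$ denotes constants which depend on neither $T$ nor the strategy.

We prove Lemma 1. Choose the unit of quantity so that $\sigma=1$. Let $\varphi_t=(-p_t,1)'$, and put $g_t(\vartheta)=\vartheta\cdot\varphi_t$ for $\vartheta\in\Theta$. With $\mu$ the prior, define
$$Z_T=\int\exp\sum_{t\le T}\big(g_tx_t-\tfrac12g_t^2\big)\,d\mu,\qquad Z_0=1.$$

*Upper bound on $Z_T$.* The posterior $\mu_t$ used in period $t$ is a normal law conditioned on $\Theta$. Before conditioning, its precision matrix is $P_{t-1}=P_0+\sum_{s<t}\varphi_s\varphi_s'$. By (3.1), $\int g_t\,d\mu_t=0$.

Since $E_t\exp(g_t\xi_t-g_t^2/2)=1$, Jensen's inequality gives
$$E_t\log(Z_t/Z_{t-1})\le\Psi_t(m_t),\qquad \Psi_t(m)=\log\int \exp(mg_t)\,d\mu_t.$$
The function $\Psi_t$ and its derivative vanish at $0$. Its second derivative is the variance of $g_t$ under an exponential tilt of $\mu_t$. Such a tilt is again a normal law of precision $P_{t-1}$ conditioned on $\Theta$.

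By the Brascamp–Lieb inequality [22], a normal law of precision $P$, conditioned on a convex set of positive measure, has covariance at most $P^{-1}$. Also $g_t$ is bounded on $\Theta$. Therefore
$$\Psi_t(m)\le\min\{\tfrac12\lambda_tm^2,\ C|m|\},\qquad \lambda_t=\varphi_t'P_{t-1}^{-1}\varphi_t.$$

Suppose $\lambda_t>2\delta$ in $N$ periods. Add to $P_0$, in order, only the matrices $\varphi_t\varphi_t'$ of those periods. Each addition multiplies the determinant by more than $1+2\delta$, because omitting the other periods only increases the inverse matrix. Hence $(1+2\delta)^N\le(1+CN)^2$, which bounds $N$ by a constant.

In those periods use $C|m|\le\delta m^2+C^2/(4\delta)$. In the others, $\Psi_t(m)\le\delta m^2$. We obtain

$$E\log Z_T\le\delta E\sum_{t\le T}m_t^2+C. \tag{A.1}$$

*Lower bound on $Z_T$.* Consider the parameters for which $g_t=(a+s_1)e_t+s_2$, with $|s_1|\le\eta$ and $|s_2|\le\eta/\sqrt T$. They form a parallelogram of area $4\eta^2/\sqrt T$.

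Fix $\eta>0$ so small that $\eta^2\le2\delta$ and the parallelogram lies in $\Theta$ for all $T$. The prior density is bounded below on $\Theta$. Restrict the integral to the parallelogram and apply Jensen's inequality to the uniform law on it. The terms linear in $s_1$ and $s_2$ average to zero, so

$$\log Z_T\ge-\tfrac12\log T-C+\sum_{t\le T}\big(ae_tx_t-\tfrac12a^2e_t^2-\delta e_t^2\big). \tag{A.2}$$

Take expectations, use $E_tx_t=m_t$, and compare with (A.1). ∎

## APPENDIX 2. THE AGGREGATED SCHEME

We prove Lemma 2.

*The weights*

**Claim.** $R_T^j\le2jk_T$ for all $j$ and $T$, on every path.

*Proof.* We have $\sum_jw_1^j=1$. Suppose $\sum_jw_t^j\le1$. Since $|\gamma_ts_t^j|\le\frac12$, we may use the inequality $\exp(s-s^2)\le1+s$ for $|s|\le\frac12$, as in [23]. By (4.2),
$$\sum_j2^{-j}\exp(\gamma_tR_t^j)\le\sum_jw_t^j(1+\gamma_ts_t^j)=\sum_jw_t^j\le1.$$
This bounds each $R_t^j$ by $j\log2/\gamma_t\le 2jk_t$. Since $\gamma_{t+1}/\gamma_t\le1$, Jensen's inequality gives $\sum_jw_{t+1}^j\le1$, which continues the induction. ∎

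*Choice of a schedule*

Fix $0<\varepsilon<\frac12$. We select the ingredients of one schedule in the following order.

1. Choose a rational $\hat W$ with $(1-2\varepsilon)W\le\hat W\le(1-\varepsilon)W$.

2. Choose a rational ball $U\ni p^*$ so small that, for some $c_0>0$,
$$\chi(p)|e|_{\hat W}^2+c_0|e|^2\le\phi(p)\quad\text{on }K. \tag{A.3}$$
This is possible because $\phi$ is a loss with matrix $W>\hat W$. Note that $\chi=1$ near $p^*$.

3. Let $\eta=\min\{\varepsilon,(c_0\delta/2)^{1/2}\}$. Choose a rational $\hat\Gamma$ with $\|\hat\Gamma-\Gamma\|\le\eta/3$.

4. The field $g-\chi\Gamma e$ is inward and is $o(|e|)$. Cut it off so that it vanishes on a small rational ball with $p^*$ in its interior, changing it by at most $\eta|e|/3$. Outside that ball, $|e|$ is bounded below. So some $h\in\mathcal D$, vanishing on the ball, approximates the result to within $\eta|e|/3$. Thus
$$|g-h-\chi\hat\Gamma e|\le\eta|e|\quad\text{on }K. \tag{A.4}$$

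5. Put $Q=\frac14(1+\varepsilon)\hat\Gamma\hat W^{-1}\hat\Gamma'$. Choose $n_0$ with $(1+1/\varepsilon)/n_0\le\frac12$ and $\|Q\|/n_0\le\delta/4$.

Let $j$ be the index of this schedule, and write
$$F_t=\rho f_t^j(p_t),\qquad \hat g_t=h(p_t)+\chi_t\hat\Gamma e_t,\qquad d_t=\chi_t|u_t-p_t|_{\hat W}^2.$$
Then

$$\hat g_t=F_t+\chi_t\hat\Gamma(p^*-u_t). \tag{A.5}$$

Since $y_t$ is $x_t$ times a number in $[0,1]$, every positive semidefinite $B$ satisfies

$$E_t|y_t|_B^2\le|m_t|_B^2+\operatorname{tr}(B\Sigma). \tag{A.6}$$

*Four estimates*

(a) By (A.4) and the choice of $\eta$,
$$g(p_t)\cdot m_t\le\hat g_t\cdot m_t+\tfrac{c_0}2|e_t|^2+\tfrac\delta4|m_t|^2.$$

(b) The effect of clipping is
$$|m_t-E_ty_t|\le E_t(|x_t|-k_t)^+\le(|m_t|-k_t/2)^++E(|\xi_t|-k_t/2)^+.$$
The last term is summable in $t$, because $\xi_t$ is Gaussian and $k_t^2/\log t\to\infty$.

The vector $\hat g_t$ is bounded. For large $t$, use $(|m|-k_t/2)^+\le|m|^2/(2k_t)$. For the finitely many other $t$, use $C|m|\le\frac\delta4|m|^2+C^2/\delta$. This gives
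$$E\sum_{t\le T}\hat g_t\cdot m_t\le E\sum_{t\le T}\big[\hat g_t\cdot y_t+\tfrac\delta4|m_t|^2\big]+C.$$

(c) By the Claim,
$$\sum_{t\le T}F_t\cdot y_t\le2\rho jk_T+\rho^{-1}\sum_{t\le T}\gamma_t|F_t|^2|y_t|^2.$$
We have $|F_t|\le\rho$. Since $h$ is bounded and vanishes near $p^*$, we also have $|F_t|^2\le C(|e_t|^2+d_t)$. By (A.6), the conditional expectation of the $t$th term of the last sum is at most $C\gamma_t(|m_t|^2+|e_t|^2+d_t)$.

Now $\gamma_t\to0$, and each of the finitely many early terms is bounded because $|y_t|\le k_t$. Hence
$$E\sum_{t\le T}F_t\cdot y_t\le Ck_T+E\sum_{t\le T}\big[\tfrac{c_0}2|e_t|^2+\tfrac12d_t+\tfrac\delta4|m_t|^2\big].$$

(d) This is the argument of [15], run on the clock $n_t$. Let $a_t$ be the vector in square brackets in (4.1), and put $\delta_t=|u_t-p^*|_{\hat W}^2$. Projection onto $U\ni p^*$ does not increase the distance to $p^*$. Since $n_t=n_{t-1}+\chi_t$ and $\chi_t^2\le\chi_t$,
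$$n_t\delta_{t+1}\le n_{t-1}\delta_t+\chi_t\big[\delta_t+2a_t'\hat W(u_t-p^*)\big]+\frac{\chi_t}{n_t}|a_t|_{\hat W}^2.$$
The square bracket here equals
$$y_t\cdot\hat\Gamma(u_t-p^*)+|e_t|_{\hat W}^2-|u_t-p_t|_{\hat W}^2.$$
Also
$$|a_t|_{\hat W}^2\le|y_t|_Q^2+(1+1/\varepsilon)|u_t-p_t|_{\hat W}^2.$$

The numbers $\chi_t$ and $n_t$ are determined before $\xi_t$, and $\sum_{t\le T}\chi_t/n_t\le\log(n_T/n_0)\le\log(1+T)$. Summing over $t$, and using (A.6) and the choice of $n_0$, we get
$$E\sum_{t\le T}\chi_t\,y_t\cdot\hat\Gamma(p^*-u_t)\le C+\operatorname{tr}(Q\Sigma)\log(1+T)+E\sum_{t\le T}\big[\chi_t|e_t|_{\hat W}^2-\tfrac12d_t+\tfrac\delta4|m_t|^2\big].$$

*Conclusion*

Combine (a)–(d) by means of (A.5). The terms in $d_t$ cancel. By (A.3),
$$E\sum_{t\le T}\big[g(p_t)\cdot m_t-\phi(p_t)-\delta|m_t|^2\big]\le\operatorname{tr}(Q\Sigma)\log(1+T)+Ck_T.$$
Here $k_T=o(\log T)$, and $Q\to\frac14\Gamma W^{-1}\Gamma'$ as $\varepsilon\to0$. ∎

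## APPENDIX 3. A BOUND ON ALL SCHEMES

We prove Lemma 3 by an information argument in the manner of Rissanen [24], applied to one coordinate at a time.

Put $u=p^*+\theta$ and $e_t=u-p_t$. Regard $f$ and $\phi$ as functions of $e$, so that $x_t=f(e_t)+\xi_t$. Let $u$ range over a ball $O$ so small that $\phi(e_t)\ge c_0|e_t|^2$ for all $p_t\in K$ and some $c_0>0$.

Apply a linear change of coordinates to orders, and another to prices. We may then assume that $\Sigma=I$, that the Jacobian of $f$ at $0$ is $I$, and that $W=\operatorname{diag}(w_1,\dots,w_d)$. The required constant becomes $w=\sum w_i$. The set $O$ remains bounded.

Fix $0<\varepsilon<\frac13$. Choose $r>0$ such that, for $|e|\le2r$, we have $\phi(e)\ge(1-\varepsilon)|e|_W^2$ and the Jacobian of $f$ has squared norm at most $1+\varepsilon$. Let $B_T^i$ be the set of $u\in O$ for which

$$E_u\sum_{t\le T}|e_t|^2\le\frac w{c_0}\log T\quad\text{and}\quad E_u\sum_{t\le T}e_{t,i}^2\,1\{|e_t|\le r\}\le(1-3\varepsilon)\log T. \tag{A.7}$$

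If $u$ lies in none of $B_T^1,\dots,B_T^d$, then

$$E_u\sum_{t\le T}\phi(e_t)\ge(1-\varepsilon)(1-3\varepsilon)\,w\log T. \tag{A.8}$$

**Claim.** For $T\ge2$, the measure of $B_T^i$ is at most $C(\log T)^{1/2}T^{-\varepsilon/2}$.

*Proof.* Take a closed segment of length $\tau\le r$, parallel to the $i$th axis. Let $X$ be its intersection with $B_T^i$, and suppose that its one-dimensional measure $|X|$ is positive. Draw $u$ uniformly from $X$. Let $\mathcal I$ be the mutual information between $u$ and the data, which consist of the scheme's randomization and $x_1,\dots,x_T$.

Let $\hat u_t$ be the point of the segment nearest to $p_t$. It is a function of the past data, and $|u-\hat u_t|\le\min\{\tau,|e_{t,i}|\}$. Therefore
$$|f(u-p_t)-f(\hat u_t-p_t)|^2\le(1+\varepsilon)e_{t,i}^2\,1\{|e_t|\le r\}+C\tau^2|e_t|^2/r^2.$$
The constant $C$ here is a squared Lipschitz constant of $f$ on a bounded set, and does not depend on $\tau$. Fix $\tau$ so that $C\tau^2w/(c_0r^2)\le\varepsilon$.

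Mutual information is at most the average Kullback–Leibler divergence from any fixed law of the data. Use the law under which $x_t$ is conditionally $N(f(\hat u_t-p_t),I)$. By (A.7),
$$\mathcal I\le\tfrac12\big[(1+\varepsilon)(1-3\varepsilon)+\varepsilon\big]\log T\le\tfrac12(1-\varepsilon)\log T.$$

On the other hand, by (A.7) the average of $p_{1,i},\dots,p_{T,i}$ estimates $u_i$ with mean square error at most $(w/c_0)\log T/T$. The normal law maximizes entropy for a given second moment, so
$$\mathcal I\ge\log|X|+\tfrac12\log T-\tfrac12\log\log T-C.$$

Hence $|X|\le C(\log T)^{1/2}T^{-\varepsilon/2}$. The intersection of $O$ with any line is covered by a bounded number of segments of length $\tau$. Fubini's theorem proves the claim. ∎

The bounds of the Claim are summable along $T=2^k$. By the Borel–Cantelli lemma, almost every $u$ satisfies (A.8) for $T=2^k$ and all large $k$. The left side of (A.8) is nondecreasing in $T$, and $\log2^{k+1}/\log2^k\to1$. So its lower limit, after division by $\log T$, is at least $(1-\varepsilon)(1-3\varepsilon)w$. Letting $\varepsilon\to0$ along a sequence proves Lemma 3. ∎
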